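# A Logarithmic Performance Guarantee Independent of Heat Loads for the Minimum Number of Matches Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential design of a heat recovery network requires exchanging all heat through as few pairs of hot and cold streams as possible. For instances with $k$ temperature intervals and at most $p$ segments of constant heat capacity flow rate per stream, we give a deterministic $O(p\log(2k/p))$-approximation algorithm. The standard design model has $p\le2$, so its ratio is $O(\log k)$. This improves exponentially on the $O(k)$ guarantee of Furman and Sahinidis. It also removes the heat loads and the precision from the $O(\log n+\log(h_{\max}/\epsilon))$ guarantee stated by Letsios, Kouyialis and Misener. We further show that the latter guarantee fails for their heuristic, even when $p=1$. For unrestricted $p$, no polynomial algorithm has a polylogarithmic ratio unless $\mathcal P=\mathcal{NP}$.

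## 1. Introduction

A heat exchanger network saves energy by using streams that need cooling to warm streams that need heating. The sequential design method first fixes the utility loads, then selects the stream pairs that exchange heat, and finally designs the exchangers. The middle step is the *minimum number of matches* problem (Cerda and Westerberg 1983, Papoulias and Grossmann 1983). It is strongly $\mathcal{NP}$-hard (Furman and Sahinidis 2001).

Furman and Sahinidis (2004) obtain approximation ratio 2 for one temperature interval and $O(k)$ for $k$ intervals. For one interval, Letsios et al. (2018) reach 1.5, and Chen et al. (2025) reach $6/5+\epsilon$. For multiple intervals, Letsios et al. (2018, Theorem 7) state that their greedy heuristic LHM-LP is $O(\log n+\log(h_{\max}/\epsilon))$-approximate. Here $n$ is the number of hot streams, $h_{\max}$ is the largest heat of a hot stream, and $\epsilon$ is the precision. We know of no later improvement for multiple intervals.

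This paper develops a heuristic, Stream Splitting Rounding (SSR), with approximation ratio at most
$$96\,p\,\log_2(2k/p),$$
where $p\le k$ bounds the number of constant-rate segments of a stream. The ratio is $O(k)$ on every instance, $o(k)$ whenever $p=o(k)$, and $O(\log k)$ in the standard design model. If the loads are multiples of $\epsilon$ and no interval is empty, then $k\le 2nh_{\max}/\epsilon$. So $O(\log k)$ is never weaker than the bound stated for LHM-LP, and it can be arbitrarily stronger.

Two negative results explain the form of this guarantee. First, LHM-LP has ratio $\Omega(n)$ even with constant flow rates and small integer data, so a new algorithm is needed. Second, the dependence on $p$ must be at least polynomial unless $\mathcal P=\mathcal{NP}$.

Section 2 defines the problem, and Section 3 treats its approximability. Section 4 revisits greedy packing. Section 5 presents SSR and the main theorem. Sections 6 and 7 discuss the results and conclude. The appendices contain all proofs.

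## 2. Minimum Number of Matches for Heat Exchanger Network Synthesis

### 2.1. Problem Definition

There are $n$ hot streams $H$, $m$ cold streams $C$, and temperature intervals $T=\{1,\dots,k\}$, numbered from hottest to coldest. In interval $t$, hot stream $i$ supplies $\sigma_{i,t}\ge0$ and cold stream $j$ demands $\delta_{j,t}\ge 0$. We call these rational numbers *loads*. Every stream has a positive load somewhere.

A solution consists of amounts $q_{i,s,j,t}\ge0$, zero for $s>t$, such that
$$\sum_{j,t}q_{i,s,j,t}=\sigma_{i,s},\qquad \sum_{i,s}q_{i,s,j,t}=\delta_{j,t}.$$
A pair $(i,j)$ exchanging positive heat is a *match*, and its two streams are *partners*. We write $v^*$ for the minimum number of matches.

In every solution, the heat passing from intervals $1,\dots,\tau$ to the remaining intervals equals the *residual*
$$R_\tau=\sum_{t\le\tau}\Big(\sum_{i\in H}\sigma_{i,t}-\sum_{j\in C}\delta_{j,t}\Big).$$
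We consider feasible instances, so $R_\tau\ge0$ and $R_k=0$.

### 2.2. Stream Segments

Interval $t$ has a rational width $\Delta T_t>0$, taken to be 1 if widths are not supplied. The *rate* of a stream in $t$ is its load divided by $\Delta T_t$. A *segment* of a stream is a maximal run of consecutive intervals on which its rate is constant and positive. Let $p$ be the largest number of segments of any stream.

In the standard model (Letsios et al. 2018, Appendix F), process streams have constant heat capacity flow rates, and inlet temperatures delimit the intervals. A stream's rate is then constant over its temperature range, except in the interval containing its outlet. Each utility's load can be placed in one interval at no extra cost: the hottest admissible one for a hot utility, and the coldest for a cold utility. Thus $p\le2$.

## 3. Heuristics with Performance Guarantees

### 3.1. Computational Complexity

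Arbitrary load tables can switch a stream on and off many times. This freedom suffices to encode Label Cover.

**Theorem 1.** *The following hold even when every load is 0 or 1.*

1. *For every constant $c>0$, approximating $v^*$ within $(\log(n+m+k))^c$ is $\mathcal{NP}$-hard.*
2. *There is $\gamma>0$ such that, for every sufficiently large constant $p$, approximating $v^*$ within $p^\gamma$ is $\mathcal{NP}$-hard on instances with at most $p$ segments per stream.*

**Proof:** See Appendix A. ∎

These instances have $h_{\max}\le k$ and $\epsilon=1$. Hence no polynomial algorithm is $O(\log n+\log(h_{\max}/\epsilon))$-approximate on all instances, unless $\mathcal P=\mathcal{NP}$.

### 3.2. Approximation Algorithms

A polynomial algorithm is *$\lambda$-approximate* if it always returns a solution with at most $\lambda v^*$ matches. Table 1 compares the results for multiple intervals.

| Heuristic | Ratio | Reference |
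|---|---|---|
| Fractional LP rounding | $O(k)$ | Furman and Sahinidis (2004) |
| Water filling | $\Theta(k)$ | Furman and Sahinidis (2004), Letsios et al. (2018) |
| LHM-LP | $\Omega(n)$ and $\Omega(k)$, even for $p=1$ | Theorem 2 |
| SSR, all instances | $O(p\log(2k/p))$ | Theorem 7 |
| SSR, standard model | $O(\log k)$ | Theorem 7 |

*Table 1: Performance guarantees for multiple temperature intervals.*

## 4. Greedy Packing Heuristics

For a set $M$ of pairs, let $MHLP(M)$ be the largest heat that these pairs can exchange while sending at most $R_\tau$ across each boundary $\tau$. Starting from $M=\emptyset$, LHM-LP repeatedly adds the pair that increases $MHLP(M)$ most, until all heat is exchanged.

**Theorem 2.** *For every integer $r\ge2$, there is an instance with integer loads, $p=1$, $n=m=r+1$, $k=r$ and $h_{\max}=r^2$, for which $v^*\le2r$ but LHM-LP selects $r^2+1$ matches under every tie-breaking rule.*

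**Proof:** See Appendix B. ∎

The earlier analysis assumes that some single pair always gains a $1/v^*$ fraction of the remaining heat. In our instance, $r^2$ units remain after the first iteration, yet no pair gains more than one unit.

## 5. Stream Splitting Heuristic

SSR divides streams into *branches*, each carrying a constant rate over a run of intervals. A linear program (LP) decides how much hot and cold rate to assign to each run. A rounding rule realizes these totals with few branches, and the branches are then matched.

For matching we use the transfer rule of the simple greedy algorithm of Furman and Sahinidis (2004), denoted SG. Given two ordered lists of positive amounts, SG repeatedly transfers as much as possible between their first unexhausted entries, until one list is empty. Every step exhausts an entry.

### 5.1. Preprocessing

Set $d=\lfloor\log_2(2k/p)\rfloor\ge1$, and proceed as follows.

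1. Partition $T$ into at most $p$ *blocks*, each of at most $2^d$ consecutive intervals.
2. Cut every segment at the block boundaries, and treat each piece as a separate stream.
3. Delete intervals in which no stream is active. Merge consecutive intervals having the same active streams, adding their widths.

Let $\bar v$ be the optimum of the resulting instance.

**Lemma 3.** *We have $\bar v\le(4p-3)v^*$. The preprocessed instance has at most $2\bar v$ streams and $4\bar v$ intervals. Its solutions convert in polynomial time to original solutions with no more matches.*

**Proof:** See Appendix C. ∎

Sections 5.2 and 5.3 concern the preprocessed instance. Each stream $x$ now has one rate $F_x>0$ on a run $J_x$ of intervals inside a block. Write $F(X)=\sum_{x\in X}F_x$, and write $\Delta T(u)$ for the total width of a set $u$ of intervals.

### 5.2. Stream Splitting LP

Halve each block recursively until single intervals remain. This gives a forest of binary trees of height at most $d$, whose nodes are runs of intervals. Stream $x$ *spans* node $u$ if $u\subseteq J_x$. Let $S_u$ be the set of streams spanning $u$.

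For $x\in S_u$, variable $z_{x,u}$ is the fraction of $F_x$ deferred to the children of $u$. Let $\hat z_{x,u}=z_{x,w}$ if $u$ has a parent $w$ that $x$ spans, and let $\hat z_{x,u}=1$ otherwise. A *plan* is a vector $z$ with
$$0\le z_{x,u}\le\hat z_{x,u},\qquad z_{x,u}=0\ \text{ for every leaf }u. \tag{1}$$
When $z_{x,u}<\hat z_{x,u}$, stream $x$ has a *branch* at $u$ of rate $F_x(\hat z_{x,u}-z_{x,u})$. For each $t\in J_x$, the rates of its branches at nodes containing $t$ sum to $F_x$.

Let $a_u$ and $b_u$ be the total rates of the hot and cold branches at $u$. With $y^+=\max\{y,0\}$, a plan is *feasible* if every boundary $\tau$ satisfies
$$\sum_{u\supseteq\{\tau,\tau+1\}}\Big[(a_u-b_u)^+\Delta T(u_{\le\tau})+(b_u-a_u)^+\Delta T(u_{>\tau})\Big]\le R_\tau. \tag{2}$$
Here $u_{\le\tau}=\{t\in u:t\le\tau\}$ and $u_{>\tau}=u\setminus u_{\le\tau}$. Constraint (2) allows a node's surplus heat to be released in its last interval, and a node's deficit to be covered in its first. With auxiliary variables for the positive parts, the following is an LP of polynomial size:
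$$\min\ \sum_u\sum_{x\in S_u}z_{x,u}\quad\text{subject to (1) and (2).}\tag{SplitLP}$$

**Lemma 4.** *A feasible plan yields, in polynomial time, a solution with at most as many matches as the plan has branches.*

**Proof:** See Appendix C. ∎

The reverse direction is the main difficulty. An optimal solution can change the flow on a match in every interval for free, whereas a branch has a constant rate. Nevertheless, a cheap plan always exists.

**Lemma 5.** *SplitLP is feasible and has optimal value at most $2d\bar v$.*

**Proof:** See Appendix D. ∎

### 5.3. Smallest Rate First Rounding

Fix an order of the hot streams by nondecreasing $F_x$. Given totals $(a_u)$, the *Smallest Rate First* (SRF) rule visits the nodes from the roots downward. At node $u$, it scans $S_u\cap H$ in the fixed order. It assigns each stream's available rate $F_x\hat z_{x,u}$ to a branch until the total reaches $a_u$, using the last stream partially if necessary. All remaining rate is deferred. The cold streams are treated in the same way with $(b_u)$.

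**Lemma 6.** *Applied to the totals of a feasible plan, SRF returns a feasible plan of no greater objective value. At each node, at most $2d$ of its variables lie strictly between 0 and 1.*

**Proof:** See Appendix C. ∎

### 5.4. Performance Guarantee

**Algorithm 1: Stream Splitting Rounding (SSR)**

1. Preprocess the instance.
2. Solve SplitLP.
3. Apply SRF to the totals of the optimal plan.
4. Match the branches by Lemma 4, and undo the preprocessing.

**Theorem 7.** *Algorithm SSR runs in polynomial time and is $24(4p-3)\log_2(2k/p)$-approximate. In particular, it is $O(\log k)$-approximate in the standard model.*

**Proof:** See Appendix D. ∎

## 6. Discussion of Contributions

SSR is a relaxation rounding heuristic in the classification of Letsios et al. (2018). Its LP has neither match variables nor big-M parameters. The interval hierarchy is the usual segment tree, and the uncrossing in Lemma 11 is of the kind used by Dulmage and Mendelsohn (1958). Sorted greedy allocation also underlies the fixed charge transportation algorithm of Chen et al. (2025, Section 4). The new ingredients are SplitLP and Lemma 5. That lemma derives a plan from independent sets in the optimal match graph, without following the optimal flow.

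The reduction for Theorem 1 uses replicated terminals that must connect within prescribed vertex sets, as in the constrained connectivity reduction of Dinitz and Wilfong (2011). It represents a vertex by a source and a sink, as Chen et al. (2025, Section 6) do. Those reductions can forbid unwanted edges, whereas here every hot and cold pair is available at unit cost. We therefore index streams by polynomial evaluations, which makes unintended matches hard to reuse. Bhattacharyya et al. (2009) use butterfly graphs against shortcuts for a related purpose.

## 7. Conclusion

In the standard model, one LP and a greedy rounding give an $O(\log k)$-approximation for the minimum number of matches, whatever the heat loads. For arbitrary load tables, a polylogarithmic ratio would imply $\mathcal P=\mathcal{NP}$. We have not optimized the constants or evaluated SSR numerically. Whether the standard model admits a constant ratio remains open.

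## References

- Bhattacharyya, A., Grigorescu, E., Jung, K., Raskhodnikova, S., Woodruff, D. P. (2009). Transitive-closure spanners. *SODA*. arXiv:0808.1787.
- Cerda, J., Westerberg, A. W. (1983). Synthesizing heat exchanger networks having restricted stream/stream matches using transportation problem formulations. *Chem. Eng. Sci.* 38.
- Chen, Y., Li, S., Liang, Z. (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.
- Dinitz, M., Wilfong, G. (2011). iBGP and constrained connectivity. arXiv:1107.2299.
- Dinur, I., Steurer, D. (2014). Analytical approach to parallel repetition. *STOC*. arXiv:1305.1979.
- Dulmage, A. L., Mendelsohn, N. S. (1958). Coverings of bipartite graphs. *Canad. J. Math.* 10.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- Furman, K. C., Sahinidis, N. V. (2001). Computational complexity of heat exchanger network synthesis. *Comput. Chem. Eng.* 25.
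- Furman, K. C., Sahinidis, N. V. (2004). Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. *Ind. Eng. Chem. Res.* 43.
- Letsios, D., Kouyialis, G., Misener, R. (2018). Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. *Comput. Chem. Eng.* 113. arXiv:1709.04688.
- Papoulias, S. A., Grossmann, I. E. (1983). A structural optimization approach in process synthesis II: Heat recovery networks. *Comput. Chem. Eng.* 7.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

## Appendix A. Hardness Reduction

A Label Cover instance has a bipartite multigraph $(A,B,E)$ without isolated vertices, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to the label of $b$. The *value* is the largest fraction of edges satisfied by a labeling. Let $D$ be the maximum degree. We use two published results.

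**(LC1)** For every constant $c>0$, it is $\mathcal{NP}$-hard to distinguish value 1 from value at most $(\log N)^{-c}$, where $N$ is the instance size and $|\Sigma|\le N$ (Dinur and Steurer 2014, Corollary 1.4).

Edge weights can be removed from (LC1): replacing an edge of normalized weight $\omega$ by $\lfloor2|E|\omega\rfloor$ copies preserves value 1 and at most doubles the value.

**(LC2)** There is $\gamma_0>0$ such that, for every fixed integer $\ell\ge1$, it is $\mathcal{NP}$-hard to distinguish value 1 from value at most $2^{-\gamma_0\ell}$ when $D\le5^\ell$ and $|\Sigma|\le7^\ell$ (Feige 1998, Raz 1998).

**Proof of Theorem 1:** Fix an integer gap $g\ge1$ and put $\theta=16g$.

*Construction.* Replace each vertex $w$ by $\theta\deg(w)$ clones. Replace each edge by edges with the same map between all clones of its two ends. The resulting multigraph $(V',E')$ has $\theta|E|$ vertices on each side and degrees at most $D'=\theta D^2$.

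Choose a prime $\rho\in[4D'|\Sigma|,\,8D'|\Sigma|]$ and $4|\Sigma|$ distinct points $\xi_\alpha,\xi'_\alpha,\eta_\alpha,\eta'_\alpha\in\mathbb F_\rho$, for $\alpha\in\Sigma$. Let $f$ range over the $\rho^4$ polynomials of degree at most 3 over $\mathbb F_\rho$. Create the following *sites*.

- For each clone $w$ and each $f$, a *terminal* $(w,f)$. It is one hot stream if $w$ is on side $A$, and one cold stream otherwise.
- For each clone $w$, label $\alpha$ and $y\in\mathbb F_\rho^2$, a *label relay* $(w,\alpha,y)$.
- For each $e\in E'$, label $\alpha$ in the domain of $\pi_e$ and $y\in\mathbb F_\rho^2$, a *link relay* $(e,\alpha,y)$.

Every relay consists of one hot and one cold stream. The sites of the first two kinds *belong to* $w$.

For each $e=(a,b)\in E'$ and each $f$, create an interval $(e,f)$. Its *active* sites are the terminals $(a,f)$ and $(b,f)$, together with all relays
$$P_\alpha=(a,\alpha,(f(\xi_\alpha),f(\xi'_\alpha))),\qquad Q_\beta=(b,\beta,(f(\eta_\beta),f(\eta'_\beta))),$$
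$$L_\alpha=(e,\alpha,(f(\xi_\alpha),f(\eta_{\pi_e(\alpha)}))).$$
Their streams have load 1 in this interval, and all other streams have load 0. Every residual is zero, so heat stays within each interval. Each stream is active in at most $D'\rho^2$ intervals. The construction is polynomial in the input size, $|\Sigma|$ and $g$.

*If the value is 1, then $v^*\le2|V'|\rho^4$.* Give each clone the satisfying label of its vertex. In interval $(e,f)$, let $\alpha$ and $\beta$ be the labels of $a$ and $b$. Send one unit along each arrow of
$$(a,f)\to P_\alpha\to L_\alpha\to Q_\beta\to(b,f),$$
from the hot stream at its tail to the cold stream at its head. Every other active relay exchanges its heat internally.

Each terminal is in one match, giving $|V'|\rho^4$ matches. Each of the two middle matches is determined by $e$ and three field elements, giving at most $2|E'|\rho^3\le|V'|\rho^4/4$ matches. Matches inside relays number at most $(|V'|+|E'|)|\Sigma|\rho^2\le|V'|\rho^3/2$. The claim follows.

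*If $v^*\le2g|V'|\rho^4$, then the value is at least $1/(512g^2)$.* Fix an optimal solution. In interval $(e,f)$, partition the active relays into the *classes*
$$\{Q_\beta\}\cup\{P_\alpha,L_\alpha:\pi_e(\alpha)=\beta\},\qquad\beta\in\Sigma,$$
and singleton classes for the remaining $P_\alpha$. Call a match *costly in $(e,f)$* if both its streams are active there and they do not lie in one class.

A match is costly for at most one $f$. If it involves a terminal, the terminal specifies $f$. Otherwise it joins relays of different classes, and these record the values of $f$ at four distinct points. We may therefore fix an $f$ for which at most $2g|V'|=4g\theta|E|$ matches are costly in some interval $(e,f)$.

Such a match is *local to $w$* if both its sites belong to clone $w$. Let $\Lambda(w)$ consist of the labels of the relays touched by these local matches. Then $\sum_w|\Lambda(w)|\le8g\theta|E|$.

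Any other costly match involves a link relay or sites of two different clones. It thus determines the ends $(a,b)$ of every $e$ for which it is costly. *Mark* this pair. At most $4g\theta|E|$ pairs are marked.

Consider $e=(a,b)\in E'$ with $(a,b)$ unmarked, and the graph formed by the matches on the active sites of $(e,f)$. The component of $(a,f)$ has equal supply and demand, so it contains $(b,f)$. Take a path between these terminals. Each of its edges that is costly in $(e,f)$ is local to $a$ or to $b$. Its first edge is local to $a$, and its last edge is local to $b$.

Hence some subpath without costly edges joins an end of a match local to $a$ to an end of a match local to $b$. These ends are distinct, so they are relays of one class. It follows that $\pi_e(\alpha)=\beta$ for some $\alpha\in\Lambda(a)$ and $\beta\in\Lambda(b)$.

Independently for each original vertex, choose a uniform clone and then a uniform label from its list, or any label if the list is empty. For a uniform original edge, let $a$ and $b$ be the chosen clones. Each is uniform on its side, so $\mathbb E[|\Lambda(a)|+|\Lambda(b)|]\le8g$. This sum exceeds $32g$ with probability at most $1/4$.

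Any particular pair of clones has probability at most $1/(\theta^2|E|)$. Thus $(a,b)$ is marked with probability at most $4g/\theta=1/4$. When neither bad event occurs, the edge is satisfied with probability at least $1/(16g)^2$. The value is therefore at least $1/(512g^2)$.

*Choice of parameters.* A $g$-approximation distinguishes value 1 from value below $1/(512g^2)$.

For part 1, use (LC1) with exponent $2c+3$ and take $g=\lceil(\log N)^{c+1}\rceil$. Since $n+m+k=N^{O(1)}$, we have $(\log(n+m+k))^c\le g$ for large $N$.

For part 2, use (LC2) with $g=\lfloor2^{\gamma_0\ell/2}/23\rfloor$. Each stream has at most $D'\rho^2\le\kappa^\ell$ segments, for an absolute constant $\kappa>1$. Taking $\ell=\lfloor\log_\kappa p\rfloor$ gives $g\ge p^\gamma$ for a constant $\gamma>0$ and all large $p$. ∎

## Appendix B. Greedy Packing Heuristics

**Proof of Theorem 2:** Take $r$ intervals of width 1. Hot stream $i_0$ and cold stream $j_0$ have load $r$ in every interval. For $t=1,\dots,r$, hot stream $i_t$ has load $r$ in interval $t$ only. For $l=1,\dots,r$, cold stream $j_l$ has load 1 in every interval. All residuals vanish, and the total supply is $2r^2$. The $2r$ pairs $(i_0,j_l)$ and $(i_t,j_0)$, with $l,t\ge1$, exchange all heat.

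LHM-LP first selects $(i_0,j_0)$, which carries $r^2$ units while every other pair carries at most $r$. Call the pairs $(i_t,j_l)$ with $t,l\ge1$ *small*. Each small pair carries at most one unit. All of them can do so simultaneously while $(i_0,j_0)$ carries $r^2$.

Suppose that $M$ consists of $(i_0,j_0)$ and $\mu<r^2$ small pairs. Then $MHLP(M)=r^2+\mu$, and a new small pair gains one unit. Adding $(i_0,j_l)$ gains nothing, since the pairs containing $i_0$ carry at most $r^2$ in total. The same argument with $j_0$ applies to $(i_t,j_0)$. By induction, LHM-LP selects all $r^2$ small pairs. ∎

## Appendix C. Preprocessing, Matching and Rounding

Lemma 8 gives a condition under which SG respects the direction of heat flow.

**Lemma 8.** *Consider hot and cold items with positive amounts, equal totals, and indices in $T$. Suppose that, for every $\tau$, the hot items of index at most $\tau$ hold at least as much as the cold items of index at most $\tau$. If both lists are sorted by index, SG always pairs a hot item with a cold item of equal or larger index.*

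**Proof:** Suppose that a cold item of index $\tau$ is paired with a hot item of larger index. All hot items of index at most $\tau$ have then been spent on cold items of index at most $\tau$. One of those cold items is still unfilled, contradicting the hypothesis. ∎

**Proof of Lemma 3:** Each stream is cut into at most $2p-1$ pieces. Consider a match $(i,j)$ of an optimal solution. Form hot items from the heat it draws in each interval, and cold items from the heat it delivers in each interval. Pair these items again by Lemma 8.

Both indices are nondecreasing during SG, so at most $1+2(2p-2)=4p-3$ pairs of pieces exchange heat. Deleting and merging intervals preserves this solution. Hence $\bar v\le(4p-3)v^*$.

Every stream has a partner, so there are at most $2\bar v$ streams. After merging, each interval boundary is an end of some $J_x$. So there are at most $4\bar v$ intervals.

To undo merging, distribute an exchange within a merged interval over its constituent intervals in proportion to their widths. Distribute an exchange between two different merged intervals over pairs of constituents in proportion to the products of their widths. The rates are constant, so this restores all loads and respects the direction of flow. Reuniting the pieces of a stream cannot add matches. ∎

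**Proof of Lemma 4:** At each node $u$, run SG on the rates of the hot and cold branches. When a step transfers rate $y$, exchange $y\Delta T_t$ between the two streams within each $t\in u$.

A branch at $u$ with leftover rate $y>0$ becomes an item of amount $y\Delta T(u)$. Its index is $\max u$ if it is hot, and $\min u$ if it is cold. The hot amount of index at most $\tau$, minus the cold amount of index at most $\tau$, equals
$$\sum_{u:\,\max u\le\tau}(a_u-b_u)\Delta T(u)-\sum_{u\supseteq\{\tau,\tau+1\}}(b_u-a_u)^+\Delta T(u).$$
Since $R_\tau=\sum_u(a_u-b_u)\Delta T(u_{\le\tau})$, this is $R_\tau$ minus the left side of (2). It is nonnegative, and it is zero for the last interval. So Lemma 8 applies.

If SG transfers an amount $y$ from a hot item at $u$ to a cold item at $w$, then $\max u\le\min w$. Send
$$y\,\frac{\Delta T_s\,\Delta T_t}{\Delta T(u)\,\Delta T(w)}$$
from each $s\in u$ to each $t\in w$. All loads are now met. In both stages, each step adds at most one match and exhausts at least one branch. ∎

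To analyze SRF, give all roots a formal parent $\bot$ with $S_\bot=\emptyset$. We count $\bot$ as a proper ancestor of every node. For totals $(a_u)$, put $A_u=\sum_{w\supseteq u}a_w$ and $A_\bot=0$.

Call the totals *admissible* if $a_u\ge0$ and $A_u\le F(S_u\cap H)$ for all $u$, with equality in the latter at leaves. The hot rate available to SRF at $u$ is $F(S_u\cap H)-(A_u-a_u)$. Thus, on admissible totals, SRF is well defined and satisfies (1). These definitions and the next lemma apply symmetrically to the cold side, with $B_u=\sum_{w\supseteq u}b_w$.

**Lemma 9.** *Let SRF produce $z$ from admissible totals. Fix a node $u$ and numbers $\zeta_x\in[0,1]$, $x\in S_u\cap H$, such that every proper ancestor $w$ of $u$ satisfies*
$$A_u-A_w\ge\sum_{x\in(S_u\cap H)\setminus S_w}F_x(1-\zeta_x). \tag{3}$$
*Then $\sum_{x\in S_u\cap H}z_{x,u}\le\sum_{x\in S_u\cap H}\zeta_x$.*

**Proof:** Let $P$ be a prefix of $S_u\cap H$ in the fixed order. For $w$ on the path from $\bot$ to $u$, put $G_w=\sum_{x\in P\cap S_w}F_xz_{x,w}$. Choose the lowest such $w$ with $G_w=0$.

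Suppose that $w\ne u$. At each later node of the path, a stream of $P$ keeps some rate, so SRF uses only streams of $P$ there. By (3),
$$G_u=F(P\setminus S_w)-(A_u-A_w)\le\sum_{x\in P}F_x\zeta_x.$$
The bound on $G_u$ is trivial if $w=u$.

Thus all prefix sums of the numbers $F_x(z_{x,u}-\zeta_x)$ are nonpositive. The weights $1/F_x$ are positive and nonincreasing, so summation by parts gives $\sum_x(z_{x,u}-\zeta_x)\le0$. ∎

**Proof of Lemma 6:** Let $z'$ be the given plan. Its totals are admissible because $A_u=\sum_{x\in S_u\cap H}F_x(1-z'_{x,u})$. SRF preserves the totals, and therefore preserves (2).

Let $w$ be a proper ancestor of $u$. A stream $x\in S_u\setminus S_w$ has branches of total rate $F_x(1-z'_{x,u})$ on the path strictly below $w$ down to $u$. Hence (3) holds with $\zeta_x=z'_{x,u}$. Lemma 9, applied on both sides, shows that the objective does not increase.

At each node, SRF makes at most one new stream per side fractional. An inner node and its ancestors in the forest number at most $d$, and all variables at leaves are zero. ∎

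## Appendix D. Analysis of the Stream Splitting LP

Fix an optimal solution of the preprocessed instance. Matches and partners refer to this solution.

A run of intervals *cuts* a node if it meets the node without containing it. A run cuts no leaf and at most two nodes of each depth. It therefore cuts at most $2d$ nodes.

Call $x\in S_u$ *stable at $u$* if no partner $x'$ of $x$ has $J_{x'}$ cutting $u$. Let $K_u$ be the set of streams stable at $u$. For $X\subseteq K_u$, let $\Gamma(X)$ be the set of partners of $X$ in $S_u$, and put
$$\phi(X)=F(X)-F(\Gamma(X)).$$
If $w$ is an ancestor of $u$, then $K_w\subseteq K_u$. For $X\subseteq K_w$, the set $\Gamma(X)$ is the same at $w$ and at $u$, because each partner either spans $w$ or avoids it. So $\Gamma$ and $\phi$ are unambiguous along a path.

A set of streams is *independent* if it contains no match. Define
$$E^H_u=\max_{X\subseteq K_u\cap H}\phi(X),\qquad E^C_u=\max_{Y\subseteq K_u\cap C}\phi(Y),\qquad I_u=\max_{X\subseteq K_u\text{ independent}}F(X).$$
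These quantities are zero at $\bot$ and nondecreasing down each tree. Set
$$A_u=I_u-E^C_u,\qquad B_u=I_u-E^H_u. \tag{4}$$
For $u$ with parent $w$, let $a_u=A_u-A_w$ and $b_u=B_u-B_w$. Lemma 10 shows that these totals can accommodate the stable streams. Lemma 11 shows that they respect the residuals.

**Lemma 10.** *The totals defined by (4) are admissible. For every proper ancestor $w$ of $u$,*
$$A_u-A_w\ge F((K_u\cap H)\setminus S_w),\qquad B_u-B_w\ge F((K_u\cap C)\setminus S_w). \tag{5}$$

**Proof:** By symmetry, consider the hot side. Put $W=(K_u\cap H)\setminus S_w$. Let $X$ attain $I_w$, and let $Y$ attain $E^C_u$.

Both $X$ and $\Gamma(X)$ lie in $S_w$, so $X\cup W$ is a disjoint union and is independent. Consequently,
$$X'=\big((X\cup W)\setminus\Gamma(Y)\big)\cup Y$$
is an independent subset of $K_u$. The subset $\Gamma(X\cap Y)$ of $\Gamma(Y)$ avoids $X\cup W$. Therefore
$$\begin{aligned}I_u\ge F(X')&\ge F(X)+F(W)-\big[F(\Gamma(Y))-F(\Gamma(X\cap Y))\big]+F(Y)-F(X\cap Y)\\&=I_w+F(W)+\phi(Y)-\phi(X\cap Y)\\&\ge I_w+F(W)+E^C_u-E^C_w.\end{aligned}$$
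This proves (5), and in particular $a_u\ge0$.

Next let $X$ attain $I_u$. The sets $X\cap H$ and $\Gamma(X\cap C)$ are disjoint subsets of $S_u\cap H$. Hence
$$I_u=F(X\cap H)+F(\Gamma(X\cap C))+\phi(X\cap C)\le F(S_u\cap H)+E^C_u.$$
At a leaf we have $K_u=S_u$, and the independent set $Y\cup((S_u\cap H)\setminus\Gamma(Y))$ attains this bound. ∎

**Lemma 11.** *The totals defined by (4) satisfy (2).*

**Proof:** Let $u_1\supset\dots\supset u_r$ be the nodes containing both $\tau$ and $\tau+1$. If there are none, (2) is immediate. Otherwise put $u_0=\bot$, and abbreviate $E^H_l=E^H_{u_l}$ and $E^C_l=E^C_{u_l}$. By (4),
$$a_{u_l}-b_{u_l}=(E^H_l-E^H_{l-1})-(E^C_l-E^C_{l-1}),$$
and both bracketed terms are nonnegative.

For $t\in u_1$, let $\ell(t)$ be the largest $l$ with $t\in u_l$. This function is nondecreasing for $t\le\tau$ and nonincreasing for $t>\tau$. By telescoping, the left side of (2) is at most $\Phi^H+\Phi^C$, where
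$$\Phi^H=\sum_{t\in u_1,\ t\le\tau}\Delta T_t\,E^H_{\ell(t)},\qquad\Phi^C=\sum_{t\in u_1,\ t>\tau}\Delta T_t\,E^C_{\ell(t)}.$$
We show that the fixed solution sends at least $\Phi^H+\Phi^C$ across boundary $\tau$.

*Maximizers with no match between them.* Let $X$ and $Y$ attain $E^H_r$ and $E^C_r$. Put $X_r=X\setminus\Gamma(Y)$ and $Y_r=Y\setminus\Gamma(X)$. No match joins $X_r$ to $Y_r$. Since $\Gamma(X_r)\subseteq\Gamma(X)\setminus Y$,
$$\phi(X_r)\ge\phi(X)-F(X\cap\Gamma(Y))+F(Y\cap\Gamma(X)).$$
Adding the symmetric inequality gives $\phi(X_r)+\phi(Y_r)\ge E^H_r+E^C_r$. So $X_r$ and $Y_r$ are also maximizers.

*Nested maximizers.* The function $F(\Gamma(\cdot))$ is a weighted coverage function, so $\phi$ is supermodular. For $l=r-1,\dots,1$, take any $X$ attaining $E^H_l$ and set $X_l=X\cap X_{l+1}$. Then
$$\phi(X_l)\ge\phi(X)+\phi(X_{l+1})-\phi(X\cup X_{l+1})\ge E^H_l.$$
This gives maximizers $X_1\subseteq\dots\subseteq X_r$. Construct $Y_1\subseteq\dots\subseteq Y_r$ in the same way.

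*Heat crossing the boundary.* Consider the heat supplied by the streams $X_{\ell(s)}$ in interval $s$, over all $s\in u_1$ with $s\le\tau$. Suppose that some of it reaches stream $j$ in an interval $t\le\tau$. Since $s\le t\le\tau$, we have $t\in u_{\ell(s)}$. By stability, $j$ spans $u_{\ell(s)}$. Thus
$$j\in\Gamma(X_{\ell(s)})\subseteq\Gamma(X_{\ell(t)}).$$
Subtracting the entire demand of these possible recipients, the heat sent across the boundary by $X_r$ is at least
$$\sum_{t\in u_1,\ t\le\tau}\Delta T_t\big[F(X_{\ell(t)})-F(\Gamma(X_{\ell(t)}))\big]=\Phi^H.$$

Likewise, consider the heat received by $Y_{\ell(t)}$ in interval $t$, over all $t\in u_1$ with $t>\tau$. A supplier in an interval $s$ with $\tau<s\le t$ lies in $\Gamma(Y_{\ell(t)})\subseteq\Gamma(Y_{\ell(s)})$. Subtracting the entire supply of these streams shows that $Y_r$ receives at least $\Phi^C$ across the boundary.

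No match joins $X_r$ to $Y_r$, so no heat is counted twice. Hence $\Phi^H+\Phi^C\le R_\tau$. ∎

**Proof of Lemma 5:** Apply SRF to the totals defined by (4). Lemmas 10 and 11 show that the resulting plan is feasible. By (5), condition (3) holds on both sides when $\zeta$ is the indicator of $S_u\setminus K_u$. Lemma 9 then bounds the objective by $\sum_u|S_u\setminus K_u|$.

If $x\in S_u\setminus K_u$, then $x$ has a partner $x'$ such that the run $J_x\cap J_{x'}$ cuts $u$. Charge $(x,u)$ to this match. The match and $u$ determine $x$, since only one of the two streams spans $u$. Each match is therefore charged at most $2d$ times. ∎

**Proof of Theorem 7:** Let $z$ be the rounded plan. By Lemmas 5 and 6, it is feasible and has at most $2d\bar v$ variables equal to 1. By Lemma 3, the forest has at most $4\bar v$ inner nodes, so at most $8d\bar v$ variables are fractional. Hence at most $10d\bar v$ variables are positive.

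A branch of $x$ at $u$ requires $\hat z_{x,u}>0$. There are two cases.

- Stream $x$ spans the parent of $u$ and has a positive variable there. This accounts for at most $20d\bar v$ branches.
- Node $u$ is a maximal node spanned by $x$. Then $u$ is the whole block containing $J_x$, or the only spanned child of a node cut by $J_x$. Each of the at most $2\bar v$ streams has at most $2d$ such nodes, giving at most $4d\bar v$ branches.

By Lemmas 4 and 3, SSR uses at most
$$24d\bar v\le24(4p-3)\log_2(2k/p)\,v^*$$
matches. It solves one LP of polynomial size, and its other steps take polynomial time. ∎
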